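# What Does Trust Cost? A Near-Linear Lower Bound for Federated Distillation under Class Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Distillation builds a teacher from predictions on a public dataset, so its messages do not grow with the model. When clients hold different classes, the server must also find out which of them to believe at each public point. We show that, in the worst case, this step brings back the dependence on model size.

Suppose the $C$ classes can be split into $K$ groups so that no client holds two classes of the same group. We construct linearly separable problems in $\mathbb R^d$ on which every protocol with $N$ public points and $B$ uploaded bits has teacher mean squared error at least $1-K/C-\epsilon$, unless

$$N+B=\Omega\big(\epsilon^4d/\log^5(T/\epsilon)\big).$$

Here $T$ bounds the total number of examples. The bound allows any local models, uncertainty scores and server, and any number of rounds. For fixed class sets and accuracy, and a sufficiently large polynomial private sample size, the threshold on $N+B$ is optimal up to logarithmic factors. Below it, when clients hold disjoint class sets of equal size, plain averaging is asymptotically minimax optimal.

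## 1 Introduction

In Federated Learning (FL), clients train together while their data stay local (McMahan et al., 2017). Exchanging parameters makes every message as large as the model. Federated Distillation (FD) instead has clients report predictions on an unlabeled public dataset, which the server combines into a teacher (Li and Wang, 2019; Lin et al., 2020).

Combining the reports is difficult under *class mismatch*, where each client has seen only some of the classes. Kovalchuk et al. (2025) bound the error floor of one distillation phase in terms of the teacher's mean squared error $\varepsilon_{\rm teach}$. To reduce this error they propose UWA and sUWA, which weight each client by a density score of its own logits. In their experiments these rules beat averaging under strong mismatch and transmit far less than parameter exchange. Their theory assumes bounds on the teacher's bias and variance, and leaves open how small $\varepsilon_{\rm teach}$ can be made.

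There is reason to hope that better scores or more rounds would always suffice. The teacher needs only the labels of $N$ public points, which take $N\log_2C$ bits to write down. If the classes have disjoint supports and the clients know their own distributions exactly, then one bit per class and point determines those labels.

In this paper, we show that this hope fails even for linear classifiers, and even when clients have quasi-polynomially many examples. In the simplest case, one client holds the positive examples of a halfspace in $\mathbb R^d$, another holds the negative examples, and both see a single fresh point. Guessing its label with constant advantage can require $d/\mathrm{polylog}(d)$ bits, nearly the size of the classifier itself.

We make three contributions.

1. We prove that a protocol with little communication and little public data cannot detect a small translation of one class in a suitable hierarchical Gaussian mixture. See Section 4.1.
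2. We deduce a worst-case lower bound on $N+B$ that is nearly linear in $d$, whenever some pair of classes never meets at a client. Two classical protocols show that the order of the bound and the condition on pairs are both sharp. See Sections 4.2 and 4.3.
3. We derive consequences for averaging, for the clients' final models, and for the number of rounds that UWA, sUWA or any replacement needs. See Sections 4.4 and 5.

## 2 Related Work

We review lower bounds in distributed learning, then aggregation in FD, and then the limits of uncertainty estimates.

**Federated Learning.** The communication cost of learning a classifier was studied by Daumé III et al. (2012), Balcan et al. (2012) and Kane et al. (2019). Braverman et al. (2019) give nearly tight bounds for halfspaces. These are the closest lower bounds we know. They concern producing a whole classifier, or deciding whether two given point sets are separable. A teacher has an easier task: it labels a few points that everyone sees, drawn from distributions that the clients have sampled extensively. We are not aware of an earlier dimension-dependent communication bound for this task.

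**Federated Distillation.** Weighting predictors by their true input densities is known to work (Mansour et al., 2008). FedAUX (Sattler et al., 2021) and FedGO (Jang et al., 2025) obtain weights by contrasting private data with a shared reference distribution. Our result shows how large the reference sample must be when it is the public set. Dubey and Huo (2026) prove bandwidth lower bounds for scalar quantization of logits, whereas we allow arbitrary messages.

Ahn et al. (2020) show that hard predictions of class-restricted experts determine the label in the worst case exactly when every pair of classes is covered by some expert. They take the predictions on unfamiliar classes to be adversarial. We obtain an obstruction under the same condition when clients are cooperative, interactive and computationally unbounded.

**Uncertainty Quantification.** Fang et al. (2022) prove impossibility results for detecting out-of-distribution inputs from in-distribution data alone. In FD, however, the unfamiliar class belongs to another client. Comparing two scores can succeed even when neither score is informative alone, so a lower bound must control the clients jointly.

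**Tools.** Bounding Fisher information under a communication constraint is an established method (Barnes et al., 2020). Our Lemma 4.1 is an infinitesimal form of an inequality of Hadar et al. (2019), which is closely related to the Gap-Hamming lower bound (Chakrabarti and Regev, 2012). We include a short proof. The new ingredients are the construction in Section 3.2 and its reduction to that inequality.

## 3 Setting and Method

There are $M$ clients and $C\ge2$ classes. Client $i$ holds a set of classes $\mathcal C_i$, and every class is held by some client. An *instance* is a list of class distributions $P_1,\dots,P_C$ on the unit ball of $\mathbb R^d$. For each $y\in\mathcal C_i$, client $i$ receives $n\ge1$ independent labeled examples from $P_y$.

Everyone sees $N\ge1$ independent public points $X_1,\dots,X_N$. Each has a hidden uniform label $Y_j$, and $X_j\sim P_{Y_j}$. We write $T=CMn+N$, which bounds the total number of points. Logarithms are natural unless a base is shown.

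**Definition 3.1.** An instance is *separable* if for every class $y$ there are a unit vector $a_y$ and a threshold $\theta_y$ such that $\langle a_y,x\rangle\ge\theta_y+d^{-1/2}$ on the support of $P_y$, and $\langle a_y,x\rangle\le\theta_y$ on the supports of all other classes.

On a separable instance the Bayes predictor is one-hot. The teacher error is therefore

$$\varepsilon_{\rm teach}=\frac1N\sum_{j=1}^N\mathbb E\,\|p_{\rm agg}(X_j)-e_{Y_j}\|_2^2 .$$

**Assumption 3.2 (Class mismatch).** The classes are partitioned into $K$ groups, and no client holds two classes of the same group.

One can take $K<C$ exactly when some pair of classes never meets at a client. If the clients hold disjoint sets of $k$ classes each, one can take $K=k$.

### 3.1 Distillation protocols

**Definition 3.3.** A *$B$-bit protocol* has access to the public points and to a shared random seed. It runs in two stages.

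In **Stage 1**, clients write at most $B$ bits in total on a common board. The board, the public points and the seed determine who writes next and when to stop. Each bit may also depend arbitrarily on the writer's private data.

In **Stage 2**, client $i$ uses everything it knows to choose, for each public point $x$, a prediction $q_i(x)\in\Delta^{C-1}$ and a real score $\omega_i(x)\ge0$. The scores at $x$ must not all vanish. The teacher is

$$p_{\rm agg}(x)=\frac{\sum_i\omega_i(x)\,q_i(x)}{\sum_i\omega_i(x)}.$$

Stage 2 is free and has unlimited precision. Server broadcasts during Stage 1 are also free, since every client can compute them from the board. Any server output computed from the board is covered by letting all $q_i$ equal it.

One round of averaging, UWA or sUWA is a protocol with $B=0$. Earlier rounds of a longer run, including all training on the public set, belong to Stage 1.

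### 3.2 Hard instances

Fix $\epsilon\in(0,1)$ and set

$$\delta=\frac{\epsilon}{28},\qquad L=\Big\lceil\log_2\frac{T^2}{\delta}\Big\rceil,\qquad \eta=\frac{\delta}{L+1},\qquad s=\frac{200L}{d}.$$

Take a complete binary tree of depth $L$, and make the following independent draws.

1. For each group $G$ and edge $e$, draw a shared vector $V_e^G\sim\mathcal N(0,I/L)$.
2. For each class $y$, draw a center $t_y\sim\mathcal N(0,sI)$.
3. For each class $y$, *mark* each node independently with probability $\eta$.
4. For $y\in G$, let $W_e^y=V_e^G$ if neither endpoint of $e$ is marked for $y$. Otherwise let $W^y_e$ be a fresh $\mathcal N(0,I/L)$ vector.

Given these draws, let $\widetilde P_y$ be the law of

$$X=t_y+\sum_{e\in{\rm path}(\lambda)}W_e^y+\xi, \tag{1}$$

where $\lambda$ is a uniform leaf, ${\rm path}(\lambda)$ joins it to the root, and $\xi\sim\mathcal N(0,I)$. Removing a small tail and rescaling gives a separable instance (Appendix A.5).

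The centers make the classes separable. The marks hide the centers. Classes in one group agree along most paths, but they disagree on some subtrees at every scale, and a client's own sample does not reveal which.

## 4 Theoretical Analysis

We first show that protocols react weakly to moving one center. We then show that the label of a public point amounts to a very small move of one center.

### 4.1 Sensitivity to translations

Let $\mathsf H$ denote Shannon entropy in nats.

**Lemma 4.1 (Inner products; cf. Hadar et al., 2019).** *Alice holds $g\sim\mathcal N(0,I_r)$. Bob holds an independent vector $\beta\in[-1,1]^r$ with independent centered coordinates. If $\Pi$ is the transcript of a deterministic two-party protocol that stops almost surely, then*

$$\mathbb E\Big[\big(\mathbb E[\langle g,\beta\rangle\mid\Pi]\big)^2\Big]\le\pi\,\mathsf H(\Pi).$$

The right side does not depend on $r$. This is what lets us give the clients so much data.

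For a group $G$, a vector $z$ and fixed centers $t=(t_1,\dots,t_C)$, consider the following experiment. Draw the tree variables as above, and draw every point except $X_1$ from (1). Choose a uniform leaf $\lambda_1$ and put

$$X_1=z+\sum_{e\in{\rm path}(\lambda_1)}V_e^G. \tag{2}$$

Condition on all points having distinct leaves. Run the protocol on the points divided by $4\sqrt d$ and projected onto the unit ball. Let $\nu_G(z,t)$ be the law of a label $\widehat Y$ sampled from $p_{\rm agg}(X_1)$.

**Proposition 4.2 (Translation bound).** *Let Assumption 3.2 hold. If $t$ and $t'$ differ only at a class $y\in G$, then every $B$-bit protocol satisfies*

$${\rm TV}\big(\nu_G(z,t),\nu_G(z,t')\big)\le\frac{22\sqrt{L(N+B)}}{\eta}\,\|t_y-t_y'\|.$$

For ordinary Gaussian classes, a single bit about the sample mean already has sensitivity of order $\sqrt n$. Here $n$ enters only through logarithms.

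**Proof sketch (translation bound).** The derivative in $t_y$ is a correlation with the total noise of the class-$y$ points. At a marked node, a translation can be moved from the incoming edge to the outgoing edges without changing any observation. Summing this identity over the tree leaves two kinds of terms. Those next to public paths are few, and contribute $\sqrt N$ up to logarithms. The others form four inner products between independent inputs of two teams of clients. By Lemma 4.1, they contribute $\sqrt{B+1}$ up to logarithms.

### 4.2 Lower bound on the teacher error

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let Assumption 3.2 hold, let $\epsilon\in(0,1)$, and suppose that*

$$N+B\le\frac{c\,\epsilon^4\,d}{\log^5(T/\epsilon)}. \tag{3}$$

*Then there is a distribution over separable instances under which, for every $B$-bit protocol and every $j$,*

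$$\mathbb E\,\|p_{\rm agg}(X_j)-e_{Y_j}\|_2^2\ge1-\frac KC-\epsilon,\qquad \mathbb E\,[p_{\rm agg}(X_j)]_{Y_j}\le\frac KC+\epsilon .$$

*In particular, every such protocol has $\varepsilon_{\rm teach}\ge1-K/C-\epsilon$ on some separable instance.*

**Proof sketch (lower bound).** Given $Y_1=y$, the point $X_1$ has the form (2) with $z=t_y+\xi_1$, unless its path meets a mark. The only trace of the label is then a weak correlation between $z$ and $t_y$. We can remove that correlation by moving $t_y$ an expected distance of at most $s\sqrt d=200L/\sqrt d$. Under (3), Proposition 4.2 shows that the protocol barely notices this move. The teacher therefore has almost the same mean for all labels in a group.

### 4.3 Matching protocols

The next two protocols are classical. The first is learning from positive and unlabeled data (Liu et al., 2002). The second is pairwise voting, as in Ahn et al. (2020).

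**Proposition 4.4.** *The following hold on all separable instances, with one round of communication.*

*(a) For any class sets, some protocol with $B=CN$ has $\varepsilon_{\rm teach}=O\big(\sqrt{d/n}+C\sqrt{d/N}\big)$.*

*(b) If every pair of classes meets at some client, then for every $N$ some protocol with $B=\binom C2N$ has $\varepsilon_{\rm teach}=O\big(C\sqrt{d/n}\big)$.*

Fix the class sets and a target error in $(0,1-K/C)$. Let $n$ be polynomial in $d$, with $n/d\to\infty$. By Theorem 4.3 and part (a), the least value of $N+B$ that achieves the target lies between $\Omega(d/\log^5d)$ and $O(d)$.

Part (b) completes the picture. For such $n$, vanishing worst-case error with $N$ and $B$ independent of $d$ is possible if and only if every pair of classes meets at a client.

### 4.4 Averaging and the final models

**Corollary 4.5 (Averaging is minimax below the threshold).** *Suppose that the $M$ clients hold disjoint sets of $k$ classes each, and that (3) holds. Every $B$-bit protocol has worst-case teacher error at least $1-1/M-\epsilon$ over separable instances. Uniform averaging of local classifiers achieves $1-1/M+O(k\sqrt{d/n})$ on all of them.*

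**Corollary 4.6 (Loss of the trained clients).** *Let Assumption 3.2 hold, and let (3) hold with $N+1$ in place of $N$, also in $T$. Let $f_i$ be any probabilistic classifier that client $i$ builds after a Stage 1 of at most $B$ bits. On some separable instance, a fresh example with a uniform label satisfies*

$$\mathbb E\big[-\log[f_i(X)]_Y\big]\ge-\log(K/C+\epsilon),$$

*although the infimum of this loss over linear softmax models is zero.*

**On the error floor.** The floor of Kovalchuk et al. (2025) contains a term proportional to $\varepsilon_{\rm teach}$. When $K<C$, Theorem 4.3 shows that no aggregation rule makes this error uniformly small below the threshold. Corollary 4.6 shows that the loss itself also stays large. That loss is their global objective when all clients hold equally many classes and all classes have equally many holders.

**Regarding the private sample size.** Some dependence on $n$ in (3) is unavoidable. Partition the unit ball into $e^{O(d\log d)}$ cells of diameter less than $d^{-1/2}$. Each cell meets at most one class. Once $n$ greatly exceeds the number of cells, clients can label most public points by reporting whether they have an example in the same cell. The theorem shows that private data are nevertheless a poor substitute for public data. For fixed class sets and accuracy, $e^{d^{o(1)}}$ private examples still leave a requirement of $N+B\ge d^{1-o(1)}$.

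**Proofs.** Appendix A proves every statement of this section in full.

## 5 Discussion

### 5.1 Communication cost

In each round of UWA or sUWA, a client uploads $O(NC)$ numbers for its predictions and $O(C^2)$ numbers for its density model. At fixed precision, $R$ rounds use $B=O(RMC(N+C))$ bits. Take fixed class sets with $K<C$ and polynomial $n$. To beat teacher error $1-K/C$ by a constant on all separable instances, these methods need

$$RN=\Omega(d/\log^5d).$$

The same holds after any change to the density model, the temperature or the local training that keeps this message size. It is consistent with the ablation of Kovalchuk et al. (2025), in which the public sample size mattered more than the private one.

The error level can be read from the class assignment. In a partition with the fewest groups, any two groups contain classes that meet at a client, since otherwise they could be merged. Hence $K(K-1)\le Mk(k-1)$ when each client holds $k$ classes. For $M=20$, $C=10$ and $k=2$, one of their experimental configurations, this gives $K\le6$ and $1-K/C\ge0.4$.

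### 5.2 Limitations

The lower bound is a worst-case, high-dimensional statement with large constants. It does not predict accuracy on any benchmark, and uncertainty weighting can help greatly on simpler distributions. We do not claim that the powers of $\epsilon$ and of the logarithm are optimal.

Tightness refers to the sum $N+B$. When $N$ is much smaller than $d$, we prove that nearly $d$ bits are necessary, but not that they suffice. The protocol in Proposition 4.4(a) is not claimed to be computationally efficient.

## 6 Conclusion

We determined, up to logarithmic factors, the combined amount of public data and communication that an accurate teacher needs on linearly separable problems with fixed class sets and polynomial private samples. If every pair of classes meets at a client, this amount need not grow with the dimension. Otherwise it is nearly linear in the dimension, whatever uncertainty estimates are used and however many rounds are run.

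# Supplementary Material

## A Theoretical Analysis (Lemmas and Proofs)

### A.1 Notation and standard facts

| Symbol | Meaning |
|---|---|
| $n,\ N,\ T$ | private examples per client and class, public points, $CMn+N$ |
| $B$ | bits written in Stage 1 |
| $K,\ G$ | number of groups, and one group |
| $L,\ \eta,\ s$ | tree depth, marking probability, variance of the centers |
| $V_e^G,\ W_e^y$ | shared and class-specific edge vectors |
| $\lambda_j,\ \xi_j$ | leaf and noise of point $j$ |
| $\widehat Y$ | a label sampled from $p_{\rm agg}(X_1)$ |

We use three standard facts.

**(F1)** If $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $\phi$ is bounded and measurable, then

$$\frac{d}{d\theta}\,\mathbb E\,\phi(Z+\theta v)\Big|_{\theta=0}=\mathbb E\big[\phi(Z)\,\langle v,\Sigma^{-1}Z\rangle\big].$$

This follows by differentiating the Gaussian density.

**(F2)** $\Pr(\chi_d^2\le d/2)\le e^{-d/16}$ and $\Pr(\chi_d^2\ge5d)\le e^{-d}$ (Laurent and Massart, 2000, Lemma 1).

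**(F3)** For a class of sets of VC dimension $v\ge1$ and $r$ i.i.d. samples, the expected largest difference between empirical and true probabilities is $O(\sqrt{v/r})$ (Vershynin, 2018, Theorem 8.3.23). Halfspaces in $\mathbb R^d$ have VC dimension $d+1$.

### A.2 Proof of Lemma 4.1

Given $\beta$, let Bob draw independent signs $\sigma_j$ with means $\beta_j$. Let $g_j'$ be $\sigma_j$ times the absolute value of a fresh standard Gaussian. Then $g'\sim\mathcal N(0,I_r)$ is independent of $g$, and $\mathbb E[g'\mid g,\beta]=\sqrt{2/\pi}\,\beta$. Since $\Pi$ is a function of $(g,\beta)$,

$$\mathbb E[\langle g,g'\rangle\mid\Pi]=\sqrt{2/\pi}\;\mathbb E[\langle g,\beta\rangle\mid\Pi]. \tag{4}$$

The inputs that produce a given transcript form a product set. So $g$ and $g'$ remain independent given $\Pi$. Their conditional laws have densities, so their conditional covariances $\Sigma$ and $\Sigma'$ are positive definite. Conditional independence gives

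$${\rm Var}(\langle g,g'\rangle\mid\Pi)\ge{\rm tr}(\Sigma\Sigma')\ge r+\log\det\Sigma+\log\det\Sigma'.$$

The second step applies $x\ge1+\log x$ to the eigenvalues of $\Sigma^{1/2}\Sigma'\Sigma^{1/2}$.

Gaussians maximize differential entropy at fixed covariance. Hence $I(g;\Pi)\ge-\frac12\mathbb E\log\det\Sigma$, and likewise for $g'$. Since $g$ and $g'$ are independent,

$$I(g;\Pi)+I(g';\Pi)\le I(g,g';\Pi)\le\mathsf H(\Pi).$$

Thus $\mathbb E\,{\rm Var}(\langle g,g'\rangle\mid\Pi)\ge r-2\mathsf H(\Pi)$. The variable $\langle g,g'\rangle$ has mean zero and variance $r$. By the law of total variance, the left side of (4) has second moment at most $2\mathsf H(\Pi)$. The lemma follows. ∎

### A.3 Exact mixing costs a constant number of bits

We sample $\widehat Y$ by an exponential race. Give each client an independent unit exponential $\tau_i$, and an independent uniform variable with which it samples $\widehat Y_i\sim q_i(X_1)$. Let $\widehat Y=\widehat Y_i$ for the client maximizing $\omega_i(X_1)/\tau_i$. The maximizer is almost surely unique, and it equals $i$ with probability proportional to $\omega_i(X_1)$. So $\widehat Y\sim p_{\rm agg}(X_1)$ under any rule for breaking ties.

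**Lemma A.1.** *Fix the public points, the seed and the sampling variables just described. Split the clients into two teams. Suppose that the data of Alice's team are a function of $g$, and those of Bob's team are a function of $\beta$, with $(g,\beta)$ as in Lemma 4.1. Break ties in favor of Alice's team, and then by client index. For any set of labels $\mathcal A$, the event $E=\{\widehat Y\in\mathcal A\}$ satisfies*

$$\big|\mathbb E[\mathbf 1_E\,\langle g,\beta\rangle]\big|\le5\sqrt{N+B}.$$

*Proof.* Alice and Bob simulate Stage 1, whose transcript has entropy at most $B\log2$. Each then computes the largest value of $\omega_i/\tau_i$ in their team, taken to be zero for an empty team. Call these values $\alpha$ and $\alpha'$.

To compare them, they repeat the following step. Let $\mu$ be a median of $\alpha$ given the transcript so far. Each announces whether their value is below, equal to or above $\mu$. The comparison is settled unless both are below or both are above.

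The values are independent given the transcript, so each step is followed by another with probability at most $1/2$. There are at most two steps in expectation, and each adds entropy at most $\log9$. Finally, the winner announces whether $E$ occurs.

The full transcript $\Pi$ determines $E$, and

$$\mathsf H(\Pi)\le(B+1)\log2+2\log9\le(B+8)\log2.$$

By Cauchy–Schwarz and Lemma 4.1, the expectation in the statement is at most $\sqrt{\pi(B+8)\log2}$ in absolute value. This is at most $5\sqrt{N+B}$ because $N\ge1$. ∎

### A.4 Proof of Proposition 4.2

Condition on the leaves of all points, which are distinct, and on the labels of $X_2,\dots,X_N$. Write $W_e=W_e^y$ and $V_e=V_e^G$. Let $m_v\in\{0,1\}$ indicate whether node $v$ is marked for $y$.

Alice's team consists of the clients that hold $y$, and Bob's team of all the others. By Assumption 3.2, Alice's team holds no other class of $G$.

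*Step 1: reverse the order of sampling.* Draw all the $W_e$, all the marks $m_v$, and auxiliary vectors $V_e'$ independently, with $W_e,V_e'\sim\mathcal N(0,I/L)$. Define

$$V_e=\begin{cases}V_e'&\text{if an endpoint of }e\text{ is marked for }y,\\ W_e&\text{otherwise.}\end{cases} \tag{5}$$

Generate the other classes of $G$ from $V$ as before. This gives the same joint law as Section 3.2.

In this representation, the class-$y$ points do not depend on the marks. All other points, including $X_1$, depend on $(W,m)$ only through $V$.

*Step 2: differentiate.* Fix a unit vector $u$ and an event $E=\{\widehat Y\in\mathcal A\}$. Let $J_{\rm priv}$ index the private points of class $y$, and let $J_{\rm pub}$ index the class-$y$ points among $X_2,\dots,X_N$. Put $\zeta_j=\langle u,\xi_j\rangle$.

Moving $t_y$ by $\theta u$ has the same effect as moving each of these $\xi_j$ by $\theta u$. By (F1), the derivative of $\Pr(E)$ in this direction is

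$$\mathbb E[\mathbf 1_E\,S],\qquad S=\sum_{j\in J_{\rm priv}\cup J_{\rm pub}}\zeta_j .$$

*Step 3: an identity at each marked node.* Let $\mathcal U$ be the set of nodes on the paths of the $N$ public points. It contains the root, is closed under taking ancestors, and contains no leaf of a private point.

Put $h_e=L\langle u,W_e\rangle$. For a node $v\notin\mathcal U$, let $e(v)$ be the edge to its parent. Define $o_v$ as follows.

- If $v$ is internal, $o_v$ is the sum of $h_e$ over its two child edges.
- If $v=\lambda_j$ for some $j\in J_{\rm priv}$, then $o_v=\zeta_j$.
- For any other leaf, $o_v=0$.

Suppose $m_v=1$. Add $\theta u$ to $W_{e(v)}$. In the first case subtract $\theta u$ from both child edge vectors, and in the second case subtract it from $\xi_j$.

No class-$y$ point changes. By (5), no $V_e$ changes either, because every altered edge has the marked endpoint $v$. So $E$ is invariant under this translation. Applying (F1) conditionally on the marks gives

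$$\mathbb E\big[\mathbf 1_E\,m_v\,(h_{e(v)}-o_v)\big]=0. \tag{6}$$

*Step 4: sum over the tree.* Write edges as $e=(v,v')$, with $v$ the parent. Adding the quantities $m_v(h_{e(v)}-o_v)$ for all $v\notin\mathcal U$ to $\eta S$, and using (6), we obtain

$$\eta\,\mathbb E[\mathbf 1_ES]=\mathbb E\big[\mathbf 1_E\,(S_1+S_2+S_3+S_4)\big],$$

where

$$S_1=\eta\sum_{j\in J_{\rm pub}}\zeta_j,\qquad S_2=\sum_{\substack{e=(v,v')\\ v\in\mathcal U,\ v'\notin\mathcal U}}m_{v'}h_e,$$

$$S_3=\sum_{j\in J_{\rm priv}}(\eta-m_{\lambda_j})\,\zeta_j,\qquad S_4=\sum_{\substack{e=(v,v')\\ v,v'\notin\mathcal U}}(m_{v'}-m_v)\,h_e .$$

*Step 5: bound the public terms.* We have $\mathbb ES_1^2\le N$.

The set $\mathcal U$ has at most $NL$ internal nodes, each with at most one child outside $\mathcal U$. So $S_2$ has at most $NL$ terms. They are centered and uncorrelated, and each has variance $\eta L\le1$. By Cauchy–Schwarz,

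$$|\mathbb E[\mathbf 1_ES_1]|\le\sqrt N,\qquad|\mathbb E[\mathbf 1_ES_2]|\le\sqrt{NL}.$$

*Step 6: bound $S_3$.* For $j\in J_{\rm priv}$, put $g_j=\zeta_j$ and $\beta_j=\eta-m_{\lambda_j}$. Condition on all other independent variables of the experiment, including the components of these $\xi_j$ orthogonal to $u$. The leaves are distinct, so $(g,\beta)$ has the law required by Lemma 4.1.

By Step 1, Alice's data are a function of $g$ and Bob's data are a function of $\beta$. The public points are fixed, because a mark outside $\mathcal U$ affects no edge of a public path. We apply Lemma A.1 and average over the conditioning to get

$$|\mathbb E[\mathbf 1_ES_3]|\le5\sqrt{N+B}.$$

*Step 7: bound $S_4$.* The edges of a tree of maximum degree three can be split into three matchings. Split the edges in $S_4$ in this way, and consider one of the matchings.

Let $\mathcal J$ be the set of its edges with exactly one marked endpoint. Only these edges contribute to $S_4$. For $e=(v,v')\in\mathcal J$, put

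$$g_e=\sqrt L\,\langle u,W_e\rangle,\qquad\beta_e=m_{v'}-m_v.$$

The contribution of the matching is $\sqrt L\,\langle g,\beta\rangle$.

Condition on $\mathcal J$, on the marks of all nodes not incident to $\mathcal J$, and on all remaining variables other than $g$ and $\beta$. The edges of a matching share no endpoints, so the $\beta_e$ are independent uniform signs. The $g_e$ are independent standard Gaussians, independent of $\beta$.

Alice's data do not depend on the marks, so they are a function of $g$. For $e\in\mathcal J$, equation (5) gives $V_e=V_e'$ whatever the value of $\beta$. Thus $V$ does not depend on $g$, and Bob's data are a function of $\beta$. The public points are fixed, since all endpoints of edges in $\mathcal J$ lie outside $\mathcal U$.

Lemma A.1 therefore applies. Summing over the three matchings,

$$|\mathbb E[\mathbf 1_ES_4]|\le15\sqrt{L(N+B)}.$$

*Step 8: combine.* Steps 4 to 7 give

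$$|\mathbb E[\mathbf 1_ES]|\le\frac{22\sqrt{L(N+B)}}{\eta}$$

at every value of $t_y$. Integrate along the segment from $t_y$ to $t_y'$, average over the leaves and labels, and maximize over $\mathcal A$. ∎

### A.5 Proof of Theorem 4.3

Since $L=O(\log(T/\epsilon))$, we can choose $c$ so that (3) implies

$$N+B\le\frac{\delta^4d}{8800^2L^5}. \tag{7}$$

In particular $d\ge200L$, so $s\le1$. After renumbering the public points we may take $j=1$.

*Step 1: make the instance separable.* Put $a_y=t_y/\|t_y\|$ and

$$\Omega_y=\Big\{x:\ \|x\|\le4\sqrt d,\quad\langle a_y,x\rangle\ge7\sqrt L,\quad\langle a_{y'},x\rangle\le3\sqrt L\ \text{ for all }y'\ne y\Big\}.$$

If every $\widetilde P_y(\Omega_y)$ is positive, let $P_y$ be $\widetilde P_y$ conditioned on $\Omega_y$ and scaled by $1/(4\sqrt d)$. This instance lies in the unit ball and has gap $\sqrt{L/d}\ge d^{-1/2}$, so it is separable.

Fix all labels, and draw the tree variables, the centers and at most $T$ points from (1). For a point $X$ of class $y$ and any class $y'$, the variable

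$$\langle a_{y'},X\rangle-\|t_{y'}\|\,\mathbf 1\{y=y'\}$$

is a centered Gaussian with variance at most $3$. It exceeds $3\sqrt L$ in absolute value with probability at most $2e^{-3L/2}$.

By (F2), each center has norm at least $10\sqrt L$ except with probability $e^{-d/16}$. Each point has law $\mathcal N(0,(2+s)I)$, so it has norm at most $4\sqrt d$ except with probability $e^{-d}$. The probability that some point falls outside the region of its class is therefore at most

$$2CTe^{-3L/2}+Ce^{-d/16}+Te^{-d}\le4T^22^{-L}\le4\delta .$$

Every class has at least one private point. Hence, up to a null set, this bad event contains the event that some $\widetilde P_y(\Omega_y)$ is zero. Since $4\delta<1$, a separable instance exists, and we use a fixed one whenever some $\widetilde P_y(\Omega_y)$ is zero. This defines the distribution over instances. It does not depend on the protocol.

Couple the samples from $\widetilde P_y$ and $P_y$ by keeping each point that falls in its region and redrawing the others. For any fixed labels, the two rescaled datasets agree with probability at least $1-4\delta$.

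*Step 2: put the query on the shared tree.* Let $\nu_y$ be the law of $\widehat Y$ given $Y_1=y$. As a vector, $\nu_y=\mathbb E[p_{\rm agg}(X_1)\mid Y_1=y]$. Let $G$ be the group of $y$. We make three changes to the experiment.

- Use the untruncated laws $\widetilde P$. By Step 1, this costs at most $4\delta$ in total variation.
- Generate $X_1$ with $V^G$ in place of $W^y$. The two versions agree unless its path has a node marked for $y$, so this costs at most $(L+1)\eta=\delta$.
- Condition on distinct leaves. This costs at most $T^22^{-L}\le\delta$.

The resulting experiment is the one in Section 4.1, with random centers and $z=t_y+\xi_1$. Therefore

$${\rm TV}\big(\nu_y,\ \mathbb E\,\nu_G(t_y+\xi_1,t)\big)\le6\delta. \tag{8}$$

*Step 3: remove the label by moving one center.* Draw $z\sim\mathcal N(0,(1+s)I)$ and centers $t_1',\dots,t_C'\sim\mathcal N(0,sI)$, all independent. Define

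$$\bar\nu_G=\mathbb E\,\nu_G(z,t'),$$

which is the same for all $y\in G$. Let $t$ agree with $t'$ except that

$$t_y=\frac{s}{1+s}\,z+\frac{1}{\sqrt{1+s}}\,t_y'.$$

Then $t_y$ has covariance $sI$, and its cross-covariance with $z$ is $sI$. So $(z,t)$ has the same law as the pair $(t_y+\xi_1,t)$ in (8). Moreover,

$$\mathbb E\|t_y-t_y'\|^2=2sd\,\big(1-(1+s)^{-1/2}\big)\le s^2d .$$

By Proposition 4.2, the bound $L+1\le2L$, and (7),

$${\rm TV}\big(\mathbb E\,\nu_G(z,t),\ \bar\nu_G\big)\le\frac{22\sqrt{L(N+B)}}{\eta}\cdot\frac{200L}{\sqrt d}\le\frac{8800L^{5/2}}{\delta}\sqrt{\frac{N+B}{d}}\le\delta .$$

Together with (8), this gives ${\rm TV}(\nu_y,\bar\nu_G)\le7\delta$ for every $y\in G$.

*Step 4: compute the error.* For probability vectors $\nu$ and $\nu'$,

$$\big|\,\|\nu-e_y\|^2-\|\nu'-e_y\|^2\big|=|\langle\nu-\nu',\nu+\nu'-2e_y\rangle|\le4\,{\rm TV}(\nu,\nu').$$

Also, $\sum_{y\in G}\|\nu-e_y\|^2\ge|G|-1$ for every $\nu$, because the sum is minimized at the mean of the $e_y$. By Jensen's inequality,

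$$\mathbb E\|p_{\rm agg}(X_1)-e_{Y_1}\|^2\ge\frac1C\sum_y\|\nu_y-e_y\|^2\ge\frac1C\sum_G(|G|-1)-28\delta=1-\frac KC-\epsilon .$$

Finally, $\sum_{y\in G}[\bar\nu_G]_y\le1$ for each group. Hence

$$\mathbb E\,[p_{\rm agg}(X_1)]_{Y_1}=\frac1C\sum_y[\nu_y]_y\le\frac KC+7\delta\le\frac KC+\epsilon .$$

Averaging the first bound over the public points gives the statement about $\varepsilon_{\rm teach}$. ∎

### A.6 Proof of Proposition 4.4

**Part (a).** Assign each class $y$ to one of its holders. Among the closed halfspaces containing that client's $n$ examples of class $y$, the client chooses one, $A_y$, with the fewest public points. It sends the $N$ bits $\mathbf 1\{X_j\in A_y\}$. The server outputs $e_y$ if exactly one class $y$ claims a point, and an arbitrary distribution otherwise.

The separating halfspace of Definition 3.1 is a feasible choice, and its public points are exactly those of class $y$. By minimality, $A_y$ has no more false positives than false negatives on the public set.

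By (F3), $\mathbb E\,P_y(A_y^c)=O(\sqrt{d/n})$. Now apply (F3) to the pairs $(X_j,Y_j)$ and the sets $A^c\times\{y\}$, where $A$ ranges over halfspaces. The expected fraction of public points that are false negatives for $y$ is

$$O\big(C^{-1}\sqrt{d/n}+\sqrt{d/N}\big).$$

A point with no wrong bit has zero error, and any other point has squared error at most $2$. Summing over $y$ proves the claim.

**Part (b).** For each pair of classes, a client holding both chooses a halfspace that separates its examples of the two. It sends that halfspace's decision on each public point. By (F3), the expected error on either class is $O(\sqrt{d/n})$.

The server outputs the class that wins all its comparisons, if there is one. It is correct whenever the $C-1$ comparisons involving the true class are correct. A union bound finishes the proof. ∎

### A.7 Proofs of the corollaries

*Proof of Corollary 4.5.* Form $k$ groups, each containing one class from every client. Then $K/C=1/M$, and Theorem 4.3 gives the lower bound.

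For the upper bound, each client runs pairwise voting among its own classes and outputs a one-hot vector on one of them. The average puts mass $1/M$ on each of $M$ distinct classes. Its squared error is $1-1/M$ if the holder of the true class is correct, and $1+1/M$ otherwise. As in part (b) above, the second case has probability $O(k\sqrt{d/n})$. ∎

*Proof of Corollary 4.6.* Treat the fresh example as an additional public point that Stage 1 ignores. In Stage 2, let $q_i=f_i$ and $\omega_i=1$, and give all other clients score zero. Theorem 4.3 gives $\mathbb E[f_i(X)]_Y\le K/C+\epsilon$ under its distribution over instances. Jensen's inequality gives the bound on the loss, and some instance has at least the average loss.

Finally, take the logits $\kappa(\langle a_y,x\rangle-\theta_y)$ from Definition 3.1. Their softmax has loss at most $(C-1)e^{-\kappa/\sqrt d}$, which tends to zero as $\kappa\to\infty$. ∎
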